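\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\alg}[1]{\textnormal{\scshape #1}}

\begin{document}
\title{Online Busy Time Scheduling on a Finite Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online busy time scheduling of flexible jobs when the supply of machines is finite.
The machines form a fleet with $k$ types, which differ in parallelism and in cost per unit of busy time.
The offline optimum uses the fleet, and the online algorithm may use $q$ copies of it.
Running time is not restricted.

We determine the effect of the limited supply.
For uniform jobs and a sufficiently large constant $q$, the optimal competitive ratio over fleets with $k$ types is $\Theta(\sqrt{k})$, whereas it is constant when supply is unlimited.
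The algorithm is deterministic and needs no lookahead.
The lower bound holds for randomized algorithms, every $q$, and every finite lookahead.
For arbitrary processing times, let $P=p_{\max}/p_{\min}$ and allow lookahead $p_{\max}$.
For each fixed $k\geq2$, we show that $\Theta(\log P)$ copies are necessary and sufficient for a constant ratio.
For homogeneous machines and the same lookahead, we show an algorithm that is constant competitive in busy time and in the number of machines simultaneously.
This removes the factor $O(\log P)$ from the machine bound of Koehler and Khuller.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Busy time models the energy used by servers that draw the same power whether they run one job or many.
Most results on this objective assume that another machine can always be opened.
The operator of a data center does not have this option.
It owns a fixed collection of servers, and when the efficient ones are full, the remaining jobs have to wait or run on inefficient ones.

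An instance is a finite set $J$ of jobs.
Job $j$ has release time $r_j$, deadline $d_j$, and processing time $p_j>0$.
It has to run without interruption on one machine, from a time $s_j$ in its \emph{start window} $[r_j,d_j-p_j]$.
A \emph{fleet} is a finite set of machines.
Machine $M$ runs at most $g_M\in\mathbb{N}$ jobs at once, and it costs $c_M>0$ per unit of time in which it runs at least one job.
We call $g_M$ its \emph{parallelism}, $c_M$ its \emph{rate}, and $(g_M,c_M)$ its \emph{type}.
Writing $Sp$ for the Lebesgue measure, or \emph{span}, the cost of a schedule is
\[
  \sum_{M}c_M\cdot Sp\Bigl(\bigcup_{j\text{ on }M}[s_j,s_j+p_j)\Bigr).
\]
Let $k$ be the number of types and let $P=p_{\max}/p_{\min}$ be the ratio of the extreme processing times.
Machines are \emph{homogeneous} if $k=1$, and jobs are \emph{uniform} if $P=1$.
The \emph{load} of $U\subseteq J$ is $p(U)=\sum_{j\in U}p_j$.

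We consider instances that are feasible on the fleet, and $OPT$ denotes the least cost on the fleet.
An online algorithm with \emph{lookahead} $\ell$ knows $\ell$ and learns job $j$ at time $r_j-\ell$.
It must meet every deadline.
Since this is in general impossible without extra machines, we give it $q$ \emph{copies} of the fleet, and it pays for all machines that it uses.
It is $\rho$-competitive if its cost $ALG$ is at most $\rho\cdot OPT$ on every instance.
For randomized algorithms, we take the expected cost against an oblivious adversary.

For homogeneous machines in unlimited supply, Chang et al. gave an offline $3$-approximation \cite{CKM}.
Without lookahead, no constant competitive ratio is possible: there are deterministic lower bounds of $g$ for parallelism $g$ \cite{Shalom} and of $\Omega(\sqrt{\log P})$ \cite{AV}.
Koehler and Khuller obtained ratio $12$ with lookahead $2p_{\max}$ \cite{KK}.
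Albers and van der Heijden, whose paper is our starting point, improved this to ratio $9$ with lookahead $p_{\max}$, and gave a $2$-competitive algorithm for uniform jobs without lookahead \cite{AH}.
They introduce the problem on $m$ given machines, but both algorithms open as many machines as they need.
Liu et al. studied randomization and restarts for uniform jobs with unbounded parallelism \cite{LKT}.

For heterogeneous machines in unlimited supply, Liu and Tang treated jobs with fixed start times \cite{LT}.
C\u{a}linescu et al. showed ratio $8$ for flexible unit jobs, and a ratio below $16$ for uniform jobs, in discrete time and for any number of types \cite{CDKZ}.
Their analysis uses that larger machines can be assumed to cost less per job.
This assumption is lost when the small machines can run out.

The closest work on finite supply is that of Koehler and Khuller on homogeneous machines \cite{KK}.
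Their online algorithm with lookahead has constant ratio for busy time and uses $O(\log P)$ times the minimum number of machines.
Without lookahead, a logarithmic factor is needed just to meet the deadlines \cite{Saha}.
We know of no previous competitive analysis for flexible jobs on a finite heterogeneous fleet.

\subsection{Our contributions}
We treat heterogeneous machines in Section~\ref{sec:heterogeneous} and homogeneous machines in Section~\ref{sec:homogeneous}.
All our algorithms are deterministic.
Both lower bounds hold for randomized algorithms with any finite lookahead, on fleets that depend on $q$ and $\ell$.

For uniform jobs, we prove a lower bound of $\sqrt{k-1}/8$ for every number of copies (Theorem~\ref{thm:uniform_lb}).
We match it with an $O(\sqrt{k})$-competitive algorithm that uses $O(1)$ copies and no lookahead (Theorem~\ref{thm:uniform}).
Thus the constant ratios of \cite{AH,CDKZ} have no counterpart on general finite fleets.

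For arbitrary processing times, a fleet of two machines already forces ratio $\Omega(P^{1/(8q)})$ (Theorem~\ref{thm:general_lb}).
With lookahead at least $p_{\max}$ and any parameter $B\geq2$, we obtain ratio $O(B\sqrt{k})$ with $O(1+\log_BP)$ copies (Theorem~\ref{thm:general}).
For fixed $k\geq2$ and this lookahead, a constant ratio therefore takes $\Theta(\log P)$ copies.

For homogeneous machines the logarithm disappears.
With lookahead at least $p_{\max}$, we use $O(m)$ machines, where $m$ is the unknown minimum, and the busy time is within a constant of the optimum on \emph{unlimited} machines (Theorem~\ref{thm:homogeneous}).

All hidden constants are absolute, and we do not optimize them.
In particular, the constant that we prove in Theorem~\ref{thm:homogeneous} exceeds $9$.
We do not bound running times, and the algorithms for arbitrary processing times solve NP-hard subproblems exactly.

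\section{Heterogeneous machines}\label{sec:heterogeneous}
Section~\ref{sec:uniform} gives the tight bound for uniform jobs and contains the main algorithm.
Section~\ref{sec:general} applies that algorithm to arbitrary processing times.

\subsection{Uniform jobs}\label{sec:uniform}
We scale time so that all processing times are $1$.
With unlimited supply, an algorithm can wait until some job is about to miss its deadline.
With finite supply, it has to start a large batch early if it wants to use an efficient machine.
The following adversary forces this decision $k-1$ times, each time before it is known whether waiting would have been free.

\begin{theorem}\label{thm:uniform_lb}
For all $k\geq2$, $q\geq1$, and $\ell\geq0$, there is a fleet of $k$ machines on which every randomized online algorithm with $q$ copies and lookahead $\ell$ has competitive ratio at least $\sqrt{k-1}/8$ for unit jobs.
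\end{theorem}
\begin{proof}
We may assume that $\ell$ is an integer.
Let $N=k-1$, let $B\geq8q+4\sqrt{N}$ be an integer, and set $A=(\ell+1)B^{2N+2}$ and $w_i=A/B^{2i}$ for $1\leq i\leq N+1$.
Machine $i\leq N$ has parallelism $B^i$ and rate $B^{2i}$, so it costs at least $B^i$ per job.
The last machine, called \emph{large}, has parallelism $A$ and rate $\sqrt{N}A$.

Let $a_1=0$.
For $i=1,\dots,N$, batch $i$ consists of $n_i=A/B^i=B^iw_i$ jobs with release time $a_i$ and deadline $a_i+w_i$.
Independently with probability $1/\sqrt{N}$, the batch is a \emph{decoy} and $a_{i+1}=a_i+w_i$.
Otherwise $a_{i+1}=a_i+w_i-2w_{i+1}$.

We have $a_{N+1}+1\leq a_{i+1}+\sum_{i'>i}w_{i'}\leq a_{i+1}+2w_{i+1}$.
Hence all batches other than decoys can be started together at $a_{N+1}$ on the large machine.
A decoy $i$ can be run on machine $i$ at cost $A$.
The instance is therefore feasible, and $\mathbb{E}[OPT]\leq2\sqrt{N}A$.

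Fix a deterministic algorithm and the first $i-1$ random choices.
These determine the schedule up to time $\theta=a_i+w_i-3w_{i+1}$, since $w_{i+1}>\ell$.
\begin{enumerate}
\item Suppose that at least half of batch $i$ is complete at $\theta$.
The copies of machines $1,\dots,i-1$ run at most $2qB^{i-1}w_i\leq n_i/4$ of these jobs.
The other machines run at least $n_i/4$ of them, which costs at least $A/4$ during $[a_i,a_{i+1})$.
\item Otherwise, more than $n_i/2$ of its jobs run within the last $4w_{i+1}$ time units before their deadline.
The copies of machines $1,\dots,i$ run at most $2qB^i\cdot4w_{i+1}\leq n_i/4$ of them.
The rest cost at least $\min\{BA/4,\sqrt{N}A\}=\sqrt{N}A$.
With probability $1/\sqrt{N}$ the batch is a decoy, and then this cost arises during $[a_i,a_{i+1})$.
\end{enumerate}
In both cases, the expected cost during $[a_i,a_{i+1})$ is at least $A/4$.
These intervals are disjoint, so $\mathbb{E}[ALG]\geq NA/4\geq(\sqrt{N}/8)\,\mathbb{E}[OPT]$.
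Averaging over the random choices of a randomized algorithm proves the theorem.
\qed
\end{proof}

For the upper bound, we first replace the fleet by a chain of \emph{levels}.
For a set $S$ of machines, let $g(S)$ and $c(S)$ be its total parallelism and total rate.

\begin{lemma}\label{lem:levels}
For every fleet with $k$ types, there are positive integers $x_1,\dots,x_h$ and positive numbers $c_1,\dots,c_h$ with the following properties.
\begin{enumerate}
\item[(a)] $x_{i+1}\geq2x_i$ and $c_{i+1}\geq2c_i$. The \emph{unit costs} $u_i=c_i/x_i$ are powers of two and take at most $k$ values.
\item[(b)] Every nonempty subset $S$ of the fleet has a level $i$ with $g(S)\leq2x_i$ and $c_i\leq32c(S)$.
\item[(c)] Twelve copies of the fleet contain disjoint sets $V_1,\dots,V_h$ with $g(V_i)\geq x_i$ and $c(V_i)\leq4c_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u(S)$ be $\max_{M\in S}c_M/g_M$ rounded up to a power of two, and let $\hat c(S)=u(S)g(S)\geq c(S)$.
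Start with the family of all nonempty subsets of the fleet and repeat the following until it is empty.
Let $x$ be the largest value of $g$ in the family.
Among the sets $R$ in the family with $g(R)>x/2$, choose one that minimizes $\hat c(R)$.
Create the level $(x,c)$ with $c=u(R)x$, so that $\hat c(R)\leq c<2\hat c(R)$.
Then delete all sets $S$ with $\hat c(S)>\hat c(R)/4$.

Every surviving set has $g(S)\leq x/2$ and $2\hat c(S)\leq c/2$.
Numbering the levels in reverse order of creation gives (a).
Every deleted set has $g(S)\leq x$ and $c<8\hat c(S)$.
Given any $S$, let $S'$ consist of its machines with $c_M/g_M\leq2c(S)/g(S)$.
Then $g(S')\geq g(S)/2$ and $\hat c(S')\leq4c(S)$, so the level at which $S'$ is deleted satisfies (b).

Let $R_i$ be the set chosen for level $i$, and let $R'_i=R_i\setminus\bigcup_{i'\leq i-3}R_{i'}$.
Then $g(R'_i)>x_i/2-x_i/4$ and $c(R'_i)\leq c_i$.
Each machine lies in at most three sets $R'_i$.
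Taking four copies of $R'_i$ as $V_i$ gives (c).
\qed
\end{proof}

The unit costs $u_i$ need not be monotone.
We set $x_0=c_0=0$.
Fix an optimal schedule.
The level of a point in time is a level given by Lemma~\ref{lem:levels}(b) for the set of machines that are busy then, chosen once for each set, and is $0$ if none is busy.
Let $Y_i$ be the set of times of level at least $i$.
Let $i_j$ be the \emph{lowest} level that occurs while job $j$ runs.
Thus $j$ runs inside $Y_{i_j}$.

\begin{lemma}\label{lem:optimum}
In the optimal schedule, at most $4x_i$ jobs with $i_j\leq i$ run at any time.
Moreover, $\sum_{i\geq1}c_iSp(Y_i)\leq64\cdot OPT$ and $\sum_ju_{i_j}p_j\leq256\cdot OPT$.
\end{lemma}
\begin{proof}
Cut time into pieces at all start and completion times.
A job with $i_j\leq i$ runs during some piece of level at most $i$.
If it also runs at time $\tau$, then it runs during the last such piece that begins by $\tau$ or the first such piece that begins after $\tau$.
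Each of the two pieces has at most $2x_i$ jobs, which proves the first claim.
The second follows from $\sum_{i'\leq i}c_{i'}\leq2c_i$ and Lemma~\ref{lem:levels}(b).
The jobs with $i_j=i$ have load at most $4x_iSp(Y_i)$, which gives the third.
\qed
\end{proof}

We state the main algorithm for a \emph{slotted} problem.
Slots are integers, and $|I|$ is the number of slots in an interval $I$.
Job $j$ has a size $z_j\in(0,1]$ and a finite interval $W_j$ of slots.
It is \emph{pending} from step $\min W_j$ until it is selected, and it must be selected by step $\max W_j$.
A \emph{plan} gives each job a slot $t_j\in W_j$ and a level $i_j\geq1$ such that
\begin{equation}\label{eq:plan}
  \sum_{j:\,W_j\subseteq I,\ i_j\leq i}z_j\leq8x_i|I|\qquad\text{for all intervals $I$ and levels $i$.}
\end{equation}
Its cost is $\sum_ju_{i_j}z_j$, plus $c_i$ for each distinct pair $(t,i)$ among the pairs $(t_j,i_j)$.
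We assume that a plan exists. The algorithm does not know one.

In step $t$, the algorithm chooses a level $L_t\in\{0,\dots,h\}$.
This provides capacity $17x_{i}$ at each level $i\leq L_t$.
The capacity above level $i$ in a set $I$ of slots is
\[
  y_i(I)=17\sum_{t\in I}\ \sum_{i<i'\leq L_t}x_{i'}.
\]
Let $n(I)$ be the total size of the jobs with $W_j\subseteq I$, and let $n_t(I)$ count only those with $\min W_j\leq t$.
Let $\gamma=4\sqrt{k}$.
For $I=[a,b]\ni t$ with \emph{demand} $n=n_t(I)>0$, we define three notions.
\begin{itemize}
\item The \emph{floor} $f$ is the least level with $n\leq16x_f|I|$. It exists by (\ref{eq:plan}).
\item The \emph{target} $T$ is the largest minimizer of $\psi_i(n)=\max\{c_i/\gamma,\,u_in\}$ over $i\geq f$.
\item The interval is \emph{urgent} at $t$ if $n>y_{f-1}([a,t))+x_T(b-t)$.
\end{itemize}
The floor excludes levels that are too small for the demand.
The target is the cheapest remaining level after the cost of switching a level on is discounted by $\gamma$.
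The algorithm delays the use of the target until the interval is urgent.

\begin{algorithm}[hbt!]
\caption{\alg{FleetScheduler}}\label{alg:fleet}
\DontPrintSemicolon
\For{each step $t$}{
  $L_t\leftarrow$ the largest target of an interval that is urgent at $t$, or $0$ if there is none\;
  Select pending jobs by non-decreasing $\max W_j$ until their total size is at least $y_0(\{t\})$ or no job is pending\;
}
\end{algorithm}

Finitely many intervals suffice in each step: an urgent interval has $b-t<n$, and decreasing $a$ eventually changes nothing.
Since $c_i$ is increasing, the definition of the target gives
\begin{align}
  u_in&\geq\max\{c_T/\gamma,\,u_Tn\} &&\text{if } f\leq i<T,\label{eq:below}\\
  c_i/\gamma&>u_Tn &&\text{if } i>T\text{ and }u_i\leq u_T.\label{eq:above}
\end{align}
Inequality (\ref{eq:below}) remains true when $n$ grows, and the floor does not decrease.
Hence the target of a fixed interval never decreases over time.

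\begin{lemma}\label{lem:feasible}
\alg{FleetScheduler} selects every job $j$ by step $\max W_j$.
\end{lemma}
\begin{proof}
We show by downward induction on $i=h,\dots,0$ that
\begin{equation}\label{eq:hall}
  n(I)\leq y_i(I)+16x_i|I|\qquad\text{for every interval }I.
\end{equation}
For $i=h$ this follows from (\ref{eq:plan}).
Let $i<h$.
If $L_t\geq i'>i$ throughout an interval $I'$, then the induction hypothesis gives
\begin{equation}\label{eq:spare}
  y_i(I')\geq y_{i'}(I')+17x_{i'}|I'|\geq n(I')+x_{i'}|I'|.
\end{equation}
Let $I=[a,b]$.
We may assume that there is a first $t_1\in I$ with $n_{t_1}(I)>16x_i|I|$.
From $t_1$ on, the floor and the target of $I$ exceed $i$.
If $L_t$ is at least the current target of $I$ for every $t\in[t_1,b]$, then (\ref{eq:spare}) gives
\[
  n(I)=n_{t_1-1}(I)+n([t_1,b])\leq16x_i|I|+y_i(I).
\]
Otherwise, let $t\in[t_1,b]$ be the last step in which $L_t$ is below the current target $T$ of $I$.
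Then $I$ is not urgent at $t$, so $n_t(I)\leq y_i([a,t))+x_T(b-t)$.
All levels chosen in $(t,b]$ are at least $T$, so (\ref{eq:spare}) gives $n((t,b])+x_T(b-t)\leq y_i((t,b])$.
Adding these inequalities yields $n(I)\leq y_i(I)$.
This proves (\ref{eq:hall}).

Suppose that a job with $\max W_j=b$ is pending after step $b$.
Let $a-1<b$ be the last step after which no job with $\max W_{j'}\leq b$ is pending.
Every step $t\in[a,b]$ selects size at least $y_0(\{t\})$, and only jobs with $W_{j'}\subseteq[a,b]$.
Together with $j$, this gives $n([a,b])>y_0([a,b])$, contradicting (\ref{eq:hall}) for $i=0$.
\qed
\end{proof}

We stop the algorithm after step $\max_j\max W_j$.
As in \cite{CDKZ}, we bound the cost through families of disjoint intervals.
Here there is one family for each unit cost.

\begin{lemma}\label{lem:cost}
For every plan, $\sum_tc_{L_t}$ is at most $224\sqrt{k}$ times the cost of the plan.
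\end{lemma}
\begin{proof}
For each slot $t$ with $L_t>0$, fix an urgent interval $I_t=[a,b]$ with target $T=L_t$.
Let $n$ and $f$ be its demand and floor at $t$, and let $v_t=c_T+2u_Tn$.
We claim that
\begin{equation}\label{eq:witness}
  u_T\sum_{t'\in I_t:\,L_{t'}\leq T}x_{L_{t'}}\leq v_t.
\end{equation}
By urgency, the slots $t'<t$ with $L_{t'}\geq f$ contribute at most $n/17$ to the sum, and the slots $t'\geq t$ contribute at most $x_T+n$.
The other slots contribute at most $x_{f-1}|I_t|<n/16$.
This proves (\ref{eq:witness}).

\emph{Choosing disjoint intervals.}
Fix a unit cost $u$ and consider only the slots with $u_{L_t}=u$.
For a level $i$ of unit cost $u$, let $i^+$ be the next higher such level, if it exists.
If $L_t=i$, then (\ref{eq:above}) gives $v_t<c_{i^+}/2+2c_{i^+}/\gamma\leq c_{i^+}$.
Hence slots of higher level have larger values $v_t$.
Repeatedly mark a remaining slot $t$ with largest $v_t$ as a \emph{flag}, and remove all remaining slots $t'$ with $I_{t'}\cap I_t\neq\emptyset$.
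The removed slots have level at most $L_t$.

By (\ref{eq:witness}), the removed slots inside $I_t$ cost at most $v_t$ together.
Consider the removed slots of one level $i$ to the left of $I_t$, and let $t'$ be the leftmost.
They all lie in $I_{t'}$, so they cost at most $v_{t'}$.
This is at most $v_t$ if $i=L_t$, and at most $c_{i^+}$ otherwise.
The sum over $i$ is at most $v_t+2c_{L_t}\leq3v_t$.
The same bound holds on the right.
Doing this for every $u$ gives
\[
  \sum_tc_{L_t}\leq7\sum_{\text{flags }t}v_t,
\]
and flags of the same unit cost have disjoint intervals.

\emph{Charging to the plan.}
Consider a flag with interval $I$, demand $n$, floor $f$, and target $T$.
Let $G$ be the set of jobs that are counted in $n$ and have $i_j\geq f$.
By (\ref{eq:plan}), their total size is at least $n-8x_{f-1}|I|\geq n/2$.
We charge the two terms of $v_t$ separately.
\begin{enumerate}
\item If some $j\in G$ has $i_j>T$ and $u_{i_j}\leq u_T$, charge $2u_Tn$ to one such pair $(t_j,i_j)$.
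By (\ref{eq:above}), the charge is at most $2c_{i_j}/\gamma$.
Otherwise, charge $4u_Tz_j$ to every $j\in G$.
In this case $u_T\leq u_{i_j}$ for all $j\in G$, using (\ref{eq:below}) when $i_j<T$.
\item If some $j\in G$ has $i_j\geq T$, charge $c_T$ to one such pair $(t_j,i_j)$.
Otherwise, charge $2z_jc_T/n$ to every $j\in G$.
\end{enumerate}
The intervals of the flags that charge a given pair or job share a slot.
These flags therefore have distinct unit costs and distinct targets, and there are at most $k$ of them.
A pair of level $i$ thus receives at most $(2k/\gamma+2)c_i$.
Since unit costs are powers of two, job $j$ receives at most $8u_{i_j}z_j$ from the first rule.

Let $T_1<T_2<\cdots$ be the targets of the flags that charge $j$ by the second rule, let $n^{(1)},n^{(2)},\dots$ be their demands, and let $T_0=i_j<T_1$.
All their floors are at most $T_0$.
So (\ref{eq:below}) gives $c_{T_r}/n^{(r)}\leq\gamma u_{T_{r-1}}$ and $u_{T_r}\leq u_{i_j}$ for $r\geq1$.
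The values $u_{T_1},u_{T_2},\dots$ are distinct, so these charges sum to at most $2\gamma z_j\cdot3u_{i_j}$.
Both $2k/\gamma+2$ and $8+6\gamma$ are at most $32\sqrt{k}$, and the lemma follows.
\qed
\end{proof}

To return to continuous time, we give each step an interval of length $2$, as is done for the bundles in \cite{AH}.

\begin{theorem}\label{thm:uniform}
For uniform jobs and every fleet with $k$ types, there is a deterministic $O(\sqrt{k})$-competitive algorithm that uses $O(1)$ copies and no lookahead.
\end{theorem}
\begin{proof}
Let slot $t$ stand for $[t,t+1)$.
Let $z_j=1$, and let $W_j$ be the set of slots that meet the start window of $j$.
Define a plan by taking $i_j$ from Lemma~\ref{lem:optimum} and letting $t_j$ be the slot in which the optimum starts $j$.
Jobs with $W_j\subseteq I$ run within $|I|+1\leq2|I|$ time units, so Lemma~\ref{lem:optimum} gives (\ref{eq:plan}).
A component of $Y_i$ that contains a job has length $w\geq1$, and the jobs inside it start in at most $w+1\leq2w$ slots.
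By Lemma~\ref{lem:optimum}, the plan costs $O(OPT)$.

We execute step $t$ of \alg{FleetScheduler} at time $t+1$, when all jobs with $\min W_j\leq t$ are known.
By Lemma~\ref{lem:feasible}, a job with $\max W_j=t$ that was not selected earlier will be selected in step $t$.
We start it at time $d_j-1\in[t,t+1)$, ahead of that step.
All other jobs selected in step $t$ are started at $t+1$, which lies in their start windows.

The jobs of step $t$ run within $[t,t+2)$, and there are at most $y_0(\{t\})$ of them.
In the order in which they start, we place the first $17x_1$ on $17$ copies of $V_1$, the next $17x_2$ on $17$ copies of $V_2$, and so on.
This rule does not need to know $L_t$, and it uses no level above $L_t$.
Step $t$ therefore costs $O(c_{L_t})$.
Even and odd steps use separate machines, so $2\cdot17\cdot12$ copies suffice.
Lemma~\ref{lem:cost} gives $ALG=O(\sqrt{k})\cdot OPT$.
\qed
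\end{proof}

By Theorem~\ref{thm:uniform_lb}, the dependence on $k$ is optimal.

\subsection{Arbitrary processing times}\label{sec:general}
Jobs of different lengths compete for the efficient machines.
We first show that, with few copies, an online algorithm cannot tell which lengths should get them.

\begin{theorem}\label{thm:general_lb}
For all integers $q\geq1$ and $B\geq2$ and every $\ell\geq0$, there is a fleet of two machines on which every randomized online algorithm with $q$ copies and lookahead $\ell$ has competitive ratio at least $B/8$ for processing times in $\{B,B^2,\dots,B^{8q}\}$.
\end{theorem}
\begin{proof}
Let $K=8q$, $R=B^K$, and $Z=\sum_{i=1}^KB^{-i}$, so that $1\leq BZ\leq2$.
Let $w_{R+1}>\ell$ be a multiple of $B^K$, and let $w_\nu=6qKw_{\nu+1}$ for $\nu=R,\dots,1$.
There are $R$ phases, and $a_1=0$.
For each $i\leq K$, phase $\nu$ has a \emph{class} of $w_\nu/B^i$ jobs with processing time $B^i$, release time $a_\nu$, and deadline $a_\nu+w_\nu+2iw_{\nu+1}$.
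We draw a class $i_\nu$ independently, with $\Pr[i_\nu=i]=B^{-i}/Z$, and let $a_{\nu+1}$ be its deadline.
The \emph{small} machine has parallelism $1$ and rate $1/w_1$.
The \emph{large} machine has rate $1$ and room for all jobs.

Downward induction gives $a_{R+1}+B^K\leq a_\nu+2w_\nu$ for all $\nu$.
Hence the classes $i>i_\nu$ of all phases can be started together at $a_{R+1}$ on the large machine, at cost at most $B^K=R$.
Class $i_\nu$ runs on the small machine during $[a_\nu,a_\nu+w_\nu)$ at cost at most $1$.
The classes $i<i_\nu$ start at $a_\nu$ on the large machine at cost at most $B^{i_\nu-1}$.
Therefore
\[
  \mathbb{E}[OPT]\leq R\Bigl(2+\frac{K}{BZ}\Bigr)\leq\frac{2RK}{BZ}.
\]

Fix a deterministic algorithm and $i_1,\dots,i_{\nu-1}$.
These determine the schedule up to $\theta=a_\nu+w_\nu$.
Call the $4q$ classes $i>K/2$ of phase $\nu$ \emph{long}.
If a job of a long class is completed on a large machine by $\theta$, then the cost during $[a_\nu,a_{\nu+1})$ is at least $B^{K/2+1}\geq KB\geq K/Z$.

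Otherwise, since the small machines process load at most $qw_\nu$ during $[a_\nu,\theta)$, at most $2q$ long classes are at least half complete at $\theta$.
Let $i$ be one of the other long classes, of which there are at least $K/4$.
Its incomplete jobs have load more than $w_\nu/2$ and run within $[\theta-B^K,\theta+2Kw_{\nu+1})$.
There the small machines can process load at most $q(2K+1)w_{\nu+1}\leq w_\nu/2$.
So a job of class $i$ runs on a large machine.
If $i_\nu=i$, this costs at least $B^i$ during $[a_\nu,a_{\nu+1})$.

In both cases, the expected cost during $[a_\nu,a_{\nu+1})$ is at least $K/(4Z)$.
Thus $\mathbb{E}[ALG]\geq RK/(4Z)\geq(B/8)\,\mathbb{E}[OPT]$, and averaging extends the bound to randomized algorithms.
\qed
\end{proof}

From now on we assume $\ell\geq p_{\max}$.
A job is \emph{wide} if its start window has length at least $\ell$, and \emph{narrow} otherwise.
For $b\in\mathbb{Z}$, let $N_b$ be the set of narrow jobs released in $[b\ell,(b+1)\ell)$.
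This set is known at time $b\ell$, and every schedule runs it within $[b\ell,(b+3)\ell)$.
It can therefore be treated as an offline instance.

As in \cite{KK,Saha}, we classify the remaining jobs by length.
Given $B\geq2$, \emph{class} $\lambda\in\{\ell,\ell/B,\ell/B^2,\dots\}$ consists of the wide jobs with $p_j\in(\lambda/B,\lambda]$.
The next lemma is the reason that separating wide jobs does not multiply the cost by the number of classes.

\begin{lemma}\label{lem:hitting}
Suppose that a set $U$ of wide jobs is scheduled inside a finite union $Y$ of intervals.
Then there are sets $H_\lambda$ of points such that $H_\lambda$ meets the start window of every job of $U$ in class $\lambda$, and $\sum_\lambda\lambda|H_\lambda|\leq5B\cdot Sp(Y)$.
\end{lemma}
\begin{proof}
Consider a component of $Y$ of length $w$.
Take its two endpoints and the points at distances $\ell,2\ell,\dots\leq w$ from its left end.
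These at most $2+w/\ell$ points meet every closed interval of length at least $\ell$ that meets the component.
Add them to $H_\lambda$ for each class $\lambda$ that has a job of $U$ in the component.
Such a class has $\lambda\leq\min\{Bw,\ell\}$.
So the component contributes at most $2\min\{Bw,\ell\}(2+w/\ell)\leq4Bw+2w\leq5Bw$.
\qed
\end{proof}

For wide jobs we use slots of a length $\delta\leq\ell/2$, and $W_j$ is again the set of slots that meet the start window of $j$.
The lookahead lets us execute step $t$ at the beginning of slot $t-1$.
If $t\in W_j$, then the start window of $j$, whose length is at least $2\delta$, contains one of the slots $t-1,t,t+1$.
So the jobs selected in step $t$ split into three \emph{groups}, each with a slot in which its jobs may start at any time.
We arrange a group in \emph{tracks of threshold} $\delta'\leq\delta$: jobs are placed back to back from the beginning of that slot, and a new track is begun once the load of the current one reaches $\delta'$.
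All start times then lie in the slot, and a group of load $v$ needs at most $\lceil v/\delta'\rceil$ tracks.

\begin{theorem}\label{thm:general}
For every fleet with $k$ types and every $B\geq2$, there is a deterministic algorithm with lookahead $\ell\geq p_{\max}$ that is $O(B\sqrt{k})$-competitive and uses $O(1+\log_BP)$ copies.
\end{theorem}
\begin{proof}
Schedule each $N_b$ optimally on copy $b\bmod3$.
The sets on one copy occupy disjoint time ranges in every schedule, so the narrow jobs cost at most $3\cdot OPT$.

At most $2+\log_BP$ classes are nonempty.
Each class $\lambda$ gets its own copies and its own run of \alg{FleetScheduler}, with slot length $\lambda/2$ and sizes $z_j=p_j/\lambda$.
We define a plan for each class, taking $i_j$ from Lemma~\ref{lem:optimum}.
Jobs of class $\lambda$ with $W_j\subseteq I$ run within $(|I|+2)\lambda/2\leq2\lambda|I|$ time units, so (\ref{eq:plan}) holds.
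For each level $i$, apply Lemma~\ref{lem:hitting} to $Y_i$ and the wide jobs with $i_j=i$.
Let $t_j$ be the slot of a point of $H_\lambda$ in the start window of $j$.
If $C_\lambda$ is the cost of the plan for class $\lambda$, then Lemma~\ref{lem:optimum} gives
\[
  \sum_\lambda\lambda C_\lambda\leq\sum_ju_{i_j}p_j+5B\sum_ic_iSp(Y_i)=O(B)\cdot OPT.
\]

Consider a step $t$ of class $\lambda$ with $L_t>0$, and let $y=y_0(\{t\})\geq17$.
The selected jobs have size less than $y+1$.
With threshold $\lambda/2$, the three groups need at most $2(y+1)+3\leq3y$ tracks.
These fit on $51$ copies of $V_1\cup\dots\cup V_{L_t}$ and run within the five slots $t-1,\dots,t+3$.
So the step costs $O(\lambda c_{L_t})$.
Using separate machines for each residue of $t$ modulo $5$ takes $O(1)$ copies per class.
By Lemma~\ref{lem:feasible} all jobs are scheduled, and by Lemma~\ref{lem:cost} the wide jobs cost $O(\sqrt{k})\sum_\lambda\lambda C_\lambda=O(B\sqrt{k})\cdot OPT$.
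\qed
\end{proof}

Theorem~\ref{thm:general_lb} with $B=\lfloor P^{1/(8q)}\rfloor$ gives the lower bound $P^{1/(8q)}/16$, which is trivial if this $B$ is less than $2$.
Theorem~\ref{thm:general} with $B=\max\{2,P^{C/q}\}$ uses at most $q$ copies if the constant $C$ and $q$ are large enough.
Together they give the following trade-off.

\begin{corollary}\label{cor:tradeoff}
Fix $k\geq2$, and consider fleets with at most $k$ types, lookahead $p_{\max}$, and a known bound $P\geq2$ on $p_{\max}/p_{\min}$.
For all $q$ above an absolute constant, the optimal competitive ratio with $q$ copies is $P^{\Theta(1/q)}$ up to constant factors.
In particular, $\Theta(\log P)$ copies are necessary and sufficient for a constant ratio.
\end{corollary}

\section{Homogeneous machines}\label{sec:homogeneous}
Let all machines have parallelism $g$ and rate $1$.
Let $m$ be the least number of machines on which the instance is feasible, and let $OPT^*$ be the optimal busy time on unlimited machines.
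Clearly $OPT^*\geq p(J)/g$.
A schedule on few machines may spread the jobs out in time, while a schedule of low busy time may pile them up.
We first show that offline, one schedule can be good in both respects.

\begin{lemma}\label{lem:interpolate}
Every instance has a schedule on at most $2m+4$ machines with busy time at most $8\cdot OPT^*$.
\end{lemma}
\begin{proof}
Let $\tau_j$ be the start times of a schedule of cost $OPT^*$, and let $\sigma_j$ be those of a schedule on $m$ machines.
Let $J^+=\{j:\tau_j\leq\sigma_j\}$.
We give these jobs $g$ extra processors, each running one job at a time.
Job $j\in J^+$ begins to wait at $\tau_j$.
Whenever an extra processor is idle and a job is waiting, such a job starts there.
A job that is still waiting at $\sigma_j$ starts at $\sigma_j$ in its place on the $m$ machines.
The resulting start times $s_j\in[\tau_j,\sigma_j]$ are feasible.

Let $F$ be the set of times at which all extra processors are busy.
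Then $Sp(F)\leq p(J^+)/g$ and $[\tau_j,s_j)\subseteq F$.
Let $\phi(t)=\int_0^t\mathbf{1}[t'\notin F]\,dt'$.
This function is non-decreasing and $1$-Lipschitz, and $\phi(s_j)=\phi(\tau_j)$.
Let $[a,b)$ be a component of $\bigcup_{j\in J^+}[\tau_j,\tau_j+p_j)$.
For a job $j$ of this component and $t\in[s_j,s_j+p_j)$, we have
\[
  \phi(a)\leq\phi(t)\leq\phi(\tau_j)+p_j\leq\phi(a)+b-a.
\]
Outside $F$, the jobs of the component therefore cover measure at most $b-a$.
So the new span of $J^+$ is at most $OPT^*+p(J^+)/g$.
We treat $J\setminus J^+$ in the same way with time reversed and $g$ further processors.
The total span is then at most $3\cdot OPT^*$, and the number $N(t)$ of jobs running at time $t$ is at most $(m+2)g$.

We keep these start times and assign machines anew by the known method of paired tracks \cite{AB,KR}, see also \cite{AH,BFMMN}.
Repeatedly remove an inclusion-minimal set of jobs that covers the same times as all remaining jobs.
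Such a set covers no time thrice, so it splits into two sets of disjoint jobs.
The $i$-th set removed covers $t$ only if $N(t)\geq i$.
Place every $g$ consecutive sets on two machines.
This uses at most $2(m+2)$ machines, of which at most $2\lceil N(t)/g\rceil$ are busy at time $t$.
The busy time is at most $2(3\cdot OPT^*+p(J)/g)\leq8\cdot OPT^*$.
\qed
\end{proof}

The lemma will handle the narrow jobs.
For the wide jobs we use classes with $B=2$ and one slot length $\ell/2$ for all classes.
As $m$ is unknown, each job receives a \emph{rank} when it is revealed.
This is the least $\mu\in\{1,2,4,\dots\}$ such that all jobs revealed so far are feasible on $\mu$ machines.
Thus $\mu<2m$, and the jobs of rank $\mu$ are feasible on $\mu$ machines.
Let $X_\mu=2\mu g\ell$.
In step $t$, a rank $\mu$ is \emph{heavy} if its pending wide jobs have load more than $X_\mu$.
A class is \emph{due} if it has a pending job with $\max W_j=t$.

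\begin{algorithm}[hbt!]
\caption{\alg{HomogeneousScheduler} (wide jobs)}\label{alg:homogeneous}
\DontPrintSemicolon
\For{each step $t$}{
  Determine the heavy ranks and the due classes\;
  \For{each rank $\mu$}{
    \eIf{$\mu$ is heavy}{
      Select pending jobs of rank $\mu$ by non-decreasing $\max W_j$ until their load is at least $2X_\mu$ or none is left\;
    }{
      Select all pending jobs of rank $\mu$ in due classes\;
    }
  }
}
\end{algorithm}

\begin{theorem}\label{thm:homogeneous}
For homogeneous machines, there is a deterministic algorithm with lookahead $\ell\geq p_{\max}$ that does not know $m$, uses $O(m)$ machines, and has busy time $O(OPT^*)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:interpolate} to each $N_b$, with separate machines for each residue of $b$ modulo $3$.
This takes at most $3(2m+4)$ machines and busy time at most $24\cdot OPT^*$.
Run Algorithm~\ref{alg:homogeneous} on the wide jobs.

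\emph{Feasibility.}
The jobs of rank $\mu$ with $W_j\subseteq I$ have load at most $\mu g(|I|+2)\ell/2\leq X_\mu|I|$.
Suppose that a job of rank $\mu$ with $\max W_j=b$ is pending after step $b$.
Call the jobs of rank $\mu$ with $\max W_{j'}\leq b$ \emph{early}.
In step $b$, rank $\mu$ is heavy and an early job is left pending.
Let $I=[a,b]$ be the longest interval of steps ending at $b$ that all have these two properties.
Each of them selects early load at least $2X_\mu$.
After step $a-1$, the pending early load is at most $X_\mu$.
So the early jobs with $W_{j'}\subseteq I$ have load more than $2X_\mu|I|-X_\mu\geq X_\mu|I|$, a contradiction.

\emph{Machines.}
Let $v_t$ be the load selected in step $t$, and let $\pi_t$ be the longest processing time selected, or $0$ if there is none.
We have $v_t\leq\sum_\mu(2X_\mu+\ell)=O(mg\ell)$.
Arrange each of the three groups of the step in tracks of threshold $\min\{v/g,\ell/2\}$, where $v$ is the load of the group.
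If $v/g\leq\ell/2$, there are at most $g$ tracks, and one machine is busy for time at most $v/g+\pi_t$.
Otherwise, at most $\lceil2v/(g\ell)\rceil\leq4v/(g\ell)$ machines are busy for time at most $3\ell/2$ each.
Step $t$ thus uses $O(m)$ machines within five consecutive slots, so $O(m)$ machines suffice in total.
Its busy time is at most $6v_t/g+3\pi_t$.

\emph{Busy time.}
Since $\sum_tv_t/g\leq OPT^*$, it remains to bound $\sum_t\pi_t$.
If some rank is heavy in step $t$, then $\pi_t\leq\ell\leq v_t/g$.
Any other step selects exactly the pending jobs of the due classes, so $\pi_t$ is at most the sum of the due values $\lambda$.
Jobs that make class $\lambda$ due in different steps of this kind have disjoint start windows, because the job of the later step was not yet pending in the earlier one.
Apply Lemma~\ref{lem:hitting} to a schedule of cost $OPT^*$, whose span is at most $OPT^*$.
Class $\lambda$ is due in at most $|H_\lambda|$ steps without a heavy rank.
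These steps contribute at most $\sum_\lambda\lambda|H_\lambda|\leq10\cdot OPT^*$ to $\sum_t\pi_t$, which completes the proof.
\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} Albers, S., van der Heijden, G.W.: Online busy time scheduling with flexible jobs. arXiv:2405.08595 (2024)
\bibitem{AB} Alicherry, M., Bhatia, R.: Line system design and a generalized coloring problem. In: ESA (2003)
\bibitem{AV} Azar, Y., Vainstein, D.: Tight bounds for clairvoyant dynamic bin packing. ACM Trans. Parallel Comput. \textbf{6}(3) (2019)
\bibitem{BFMMN} Buchbinder, N., Fairstein, Y., Mellou, K., Menache, I., Naor, J.: Online virtual machine allocation with predictions. arXiv:2011.06250 (2020)
\bibitem{CDKZ} C\u{a}linescu, G., Davies, S., Khuller, S., Zhang, S.: Online flexible busy time scheduling on heterogeneous machines. In: ESA (2024). arXiv:2402.11109
\bibitem{CKM} Chang, J., Khuller, S., Mukherjee, K.: LP rounding and combinatorial algorithms for minimizing active and busy time. J. Sched. \textbf{20}(6) (2017)
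\bibitem{KK} Koehler, F., Khuller, S.: Busy time scheduling on a bounded number of machines. In: WADS (2017)
\bibitem{KR} Kumar, V., Rudra, A.: Approximation algorithms for wavelength assignment. In: FSTTCS (2005)
\bibitem{LKT} Liu, M., Khuller, S., Tang, X.: Online span minimization for flexible uniform jobs. arXiv:2606.06681 (2026)
\bibitem{LT} Liu, M., Tang, X.: Analysis of busy-time scheduling on heterogeneous machines. arXiv:2105.06287 (2021)
\bibitem{Saha} Saha, B.: Renting a cloud. In: FSTTCS (2013)
\bibitem{Shalom} Shalom, M., Voloshin, A., Wong, P.W.H., Yung, F.C.C., Zaks, S.: Online optimization of busy time on parallel machines. Theor. Comput. Sci. \textbf{560} (2014)
\end{thebibliography}
\end{document}
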